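\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A short convergence proof for the modified Newton method for multilinear PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilinear PageRank vector of a third-order tensor solves a quadratic system. For damping parameter $\alpha<1/2$, P.-C.~Guo proved that Newton's method for this system still converges monotonically when each derivative is reused for several steps. We give a short proof of this theorem under the same hypotheses. Each step is the fixed point of an affine contraction, and one chain of inequalities for that contraction yields the whole result. No M-matrix theory is needed, and the argument also covers tensors of any order $m\geq3$ when $\alpha<1/(m-1)$.

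\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, modified Newton method, monotone convergence, invariant set.
\end{abstract}

\section{Introduction}
PageRank \cite{page} scores a web page by the share of time that a random surfer spends on it. The surfer follows a link with probability $\alpha$ and otherwise restarts from a stochastic vector $v$. Gleich, Lim and Yu \cite{multi} introduced a version for Markov chains with memory. The link matrix is replaced by a stochastic tensor $\underline{P}$ of order $m$, and the scores form a stochastic solution of
\begin{equation}\label{general}
 x=\alpha\underline{P}x^{(m-1)}+(1-\alpha)v,
\end{equation}
where $(\underline{P}x^{(m-1)})_i=\sum_{i_2,\ldots,i_m}\underline{P}_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. They showed that this solution is unique for $\alpha<1/(m-1)$, and that Newton's method converges to it quadratically for $m=3$ and $\alpha<1/2$.

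In the latter regime, Guo \cite[Theorem 3.1]{guo} proved monotone convergence of a modified Newton method in which one derivative serves for several steps. That proof, the only one we know of the theorem as stated, rests on two quoted results about M-matrices. It first treats an exact Newton step, through a Taylor expansion and a rational formula for the sum of the new entries. It then treats a modified step, through a comparison of two inverse matrices and a second expansion. A further comparison of inverses shows that the limit is a solution.

There are related results for wider classes of equations, going back at least to Ortega and Rheinboldt \cite{ortega}. Monotone convergence of the exact Newton method started at $0$ is proved by Poloni \cite[Theorem 13]{poloni} for quadratic vector equations, and by Esparza, Kiefer and Luttenberger \cite[Theorem 4.1]{ekl} for positive polynomial systems. Both bound the iterates by the minimal solution. To follow that route here, one would first have to produce a solution and show that it lies above the initial vector.

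In this paper we prove Guo's theorem from the single chain of inequalities \eqref{chain}. Two of the ideas come from Esparza, Kiefer and Luttenberger: a Newton step can be viewed as the solution of a linear fixed-point equation \cite{npa}, and it advances at least as far as a step of the plain fixed-point iteration \cite{ekl}. The simplification is that the linearized map preserves an explicit set of substochastic vectors, and that the inequalities which show this, read at the fixed point, are exactly what the induction and the passage to the limit require. We therefore need no comparison with an exact Newton step or with a solution, no inequality for an inverse matrix, and no formula for the new residual or the new entry sum.

As for notation, inequalities between vectors or matrices are entrywise, $I$ is the identity matrix, and $e=(1,\ldots,1)^T$. We write $\|\cdot\|_1$ for the vector $1$-norm and for the induced matrix norm, the largest absolute column sum. The set of substochastic vectors is
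\[
 \Delta=\{u\in\mathbb{R}^n: u\geq0,\ e^Tu\leq1\}.
\]

Section 2 describes the method, Section 3 contains the proof, and Section 4 concludes. The algorithm is unchanged, so we refer to \cite{guo} for numerical experiments.

\section{The Modified Newton Method}
Let $0\leq\alpha<1/2$, let $v\in\mathbb{R}^n$ be stochastic, and let $R$ be the flattening of a third-order stochastic tensor, that is, a nonnegative $n\times n^2$ matrix whose columns sum to $1$. Equation \eqref{general} becomes
\begin{equation}\label{eq}
 \F(x)=x-\G(x)=0,\qquad\text{where}\quad \G(x)=\alpha R(x\otimes x)+(1-\alpha)v.
\end{equation}
The derivatives at a point $z$ are the matrices
\[
 \G'_z=\alpha R(z\otimes I+I\otimes z),\qquad \F'_z=I-\G'_z .
\]

\medskip\noindent\textbf{Modified Newton Algorithm \cite{guo}.}
Choose a vector $x_{0,0}$ and positive integers $n_0,n_1,\ldots$. For $i=0,1,\ldots$, set
\begin{align}
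 x_{i,s}&=x_{i,s-1}-(\F'_{x_{i,0}})^{-1}\F(x_{i,s-1}),\qquad s=1,\ldots,n_i,\label{inner}\\
 x_{i+1,0}&=x_{i,n_i}.\label{outer}
\end{align}
We abbreviate $x_{k,0}$ to $x_k$. Taking every $n_i=1$ gives Newton's method.

\section{Convergence Analysis}
\subsection{Preliminaries}
The only general tool is the contraction principle for an affine map $T(u)=b+Bu$ with $\|B\|_1<1$. Since $Bu=u$ forces $u=0$, the matrix $I-B$ is invertible and $T$ has a unique fixed point $y$. Since $T^j(u)-y=B^j(u-y)\to0$ for every $u$, \emph{the fixed point lies in every nonempty closed set that $T$ maps into itself.}

We use three standard properties of $\G$ (compare \cite[Lemma 2]{meini} and \cite[Lemma 2.3]{ekl}). The columns of $R$ sum to $1$, so $e^T\G(u)=\alpha(e^Tu)^2+1-\alpha$ and each column of $\G'_z$ sums to $2\alpha e^Tz$. Hence
\begin{equation}\label{sums}
 \G(\Delta)\subseteq\Delta,\qquad \|\G'_z\|_1<1\quad\text{for } z\in\Delta.
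\end{equation}
Also, in the identity $\G(u)-\G(x)=\alpha R[u\otimes(u-x)+(u-x)\otimes x]$ we may lower the factors $u$ and $x$ to $z$, which gives
\begin{equation}\label{slope}
 0\leq\G'_z(u-x)\leq\G(u)-\G(x)\qquad\text{for } 0\leq z\leq x\leq u.
\end{equation}

\subsection{Monotone convergence}
We first consider one step, taken from $x$ with the derivative evaluated at $z$.

\begin{lemma}\label{step}
Let $z,x\in\Delta$ satisfy $z\leq x\leq\G(x)$. Then $y=x-(\F'_z)^{-1}\F(x)$ is well defined, $y\in\Delta$, and
\[
 x\leq\G(x)\leq y\leq\G(y).
\]
\end{lemma}
\begin{proof}
The equation $\F'_z(y-x)=-\F(x)$ says that $y$ is a fixed point of
\[
 T(u)=\G(x)+\G'_z(u-x).
\]
By \eqref{sums} this map is a contraction, so $y$ is well defined. For $u$ in the closed set $K=\{u\in\Delta:u\geq x\}$, which contains $x$, the hypothesis and \eqref{slope} give
\begin{equation}\label{chain}
 x\leq\G(x)\leq T(u)\leq\G(u).
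\end{equation}
As $\G(u)\in\Delta$, this shows that $T$ maps $K$ into itself. Hence $y\in K$, and we may put $u=y$ in \eqref{chain}.
\end{proof}

Guo's theorem follows at once.

\begin{theorem}\label{main}
Let $0\leq\alpha<1/2$, and let the initial vector satisfy
\begin{itemize}
 \item[(i)] $\F(x_{0,0})\leq0$,
 \item[(ii)] $x_{0,0}\geq0$ and $e^Tx_{0,0}\leq1$.
\end{itemize}
Then, for every choice of the $n_i$, the algorithm \eqref{inner}, \eqref{outer} is well defined, $x_k\leq x_{k+1}$ for all $k\geq0$, the sequence $\{x_k\}$ converges, and $\lim_{k\to\infty}\F(x_k)=0$.
\end{theorem}
\begin{proof}
Conditions (i) and (ii) say that $x\leq\G(x)$ and $x\in\Delta$ for $x=x_{0,0}$. Each step evaluates the derivative at the current iterate or an earlier one. By induction, Lemma \ref{step} therefore applies at every step, and the iterates increase and stay in the bounded set $\Delta$. So they converge. The lemma also gives $x_k\leq\G(x_k)\leq x_{k,1}\leq x_{k+1}$, whence
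\[
 0\leq-\F(x_k)\leq x_{k+1}-x_k\longrightarrow0.\qedhere
\]
\end{proof}

This completes the proof of the main result. The same lemma identifies the limit and bounds the error.

\begin{corollary}
The limit $x_*$ in Theorem \ref{main} is stochastic and is the only solution of \eqref{eq} in $\Delta$. The iterate $x$ reached after $N\geq1$ steps of the form \eqref{inner} satisfies
\[
 \|x_*-x\|_1=1-e^Tx\leq(2\alpha)^N(1-e^Tx_{0,0}).
\]
\end{corollary}
\begin{proof}
By continuity, $\F(x_*)=0$. For a step from $x$ to $y$, Lemma \ref{step} gives
\[
 0\leq1-e^Ty\leq1-e^T\G(x)=\alpha\bigl(1-(e^Tx)^2\bigr)\leq2\alpha(1-e^Tx).
\]
Thus $e^Tx_*=1$, and the error estimate follows because every iterate lies below $x_*$. If $u\in\Delta$ is also a solution, the identity preceding \eqref{slope} gives $\|u-x_*\|_1\leq2\alpha\|u-x_*\|_1$, so $u=x_*$.
\end{proof}

\begin{remark}
The chord method ($n_0=\infty$) is covered too: read $x_{0,k}$ for $x_k$, and $x_{0,k+1}$ for $x_{k,1}$, in the proof of Theorem \ref{main}.
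\end{remark}

\begin{remark}\label{order}
The proofs of Lemma \ref{step} and Theorem \ref{main} use nothing about $\G$ beyond \eqref{sums} and \eqref{slope}. These also hold for $\G(x)=\alpha\underline{P}x^{(m-1)}+(1-\alpha)v$ whenever $m\geq3$ and $0\leq\alpha<1/(m-1)$. Indeed, $e^T\G(u)=\alpha(e^Tu)^{m-1}+1-\alpha$, and each column of $\G'_z$ sums to $(m-1)\alpha(e^Tz)^{m-2}$, which gives \eqref{sums}. The entries of $\G'_z$ are polynomials in $z$ with nonnegative coefficients, so \eqref{slope} follows from
\[
 \G(u)-\G(x)=\int_0^1\G'_{x+t(u-x)}(u-x)\,dt.
\]
Hence Theorem \ref{main} holds for \eqref{general} throughout this range.
\end{remark}

\section{Conclusions}
Guo's monotone convergence theorem reduces to the chain $x\leq\G(x)\leq T(u)\leq\G(u)$. On the set $K$, the chain keeps the next iterate substochastic. At the fixed point of $T$, it shows that the iterates increase, that the residual keeps its sign, and that the residual is bounded by the step. The same reasoning gives an explicit error bound and applies to tensors of higher order.

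\end{document}
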